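# Why More Negative Samples Help: A Resolution Law for Instance Discriminative Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance discrimination often benefits from far more negative samples than there are classes. Existing bounds show that many negatives need not hurt, but not that they are needed: in the standard balanced latent class model, the optimal encoder does not depend on their number. We prove that they are needed, and we determine how many. Our data have a taxonomy of classes and instance-specific features that survive augmentation with correlation $r$. We characterize the minimizer of the InfoNCE loss over all normalized encoders. It separates the upper levels of the taxonomy and merges the lower levels exactly. At temperature $t$, refining a level with $N$ effective classes takes $\Theta(N^{1-r}e^{r/t})$ negatives, and the transition becomes sharp as $t\to0$. The same expression gives a sufficient number of negatives for arbitrary augmentations of the classes. Removing the positive pair from the denominator of the loss lowers the threshold to $\Theta(N)$.

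## 1 Introduction

Instance discrimination trains an encoder to find, among $K+1$ candidates, the one that comes from the same input as a given view [van den Oord et al., 2018; Chen et al., 2020]. The number $K$ of negative samples matters in practice. For example, the accuracy of MoCo on $1000$ classes keeps improving up to $K=65\,536$ [He et al., 2020].

Nozawa and Sato [2021] asked why. They showed that the supervised loss enters a lower bound on the InfoNCE loss once the negatives cover all $C$ latent classes. By the coupon collector's problem, this takes about $C\ln C$ samples. Ash et al. [2022] and Bao et al. [2022] gave further bounds of this type.

Such bounds do not show that a small $K$ gives a worse encoder. In fact, Awasthi et al. [2022] proved that for balanced, non-overlapping latent classes the optimal encoder is the same for every $K$. Two questions remain. Can the objective itself require many more negatives than classes? If so, what sets their number?

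**Contributions.** We answer both questions for exact minimizers over all encoders. Section 3 adds instance-specific features of correlation $r$ to the latent class model, and lets augmentation occasionally lose class information. Section 4 shows that the relevant number of negatives is

$$K^\star(N):=N^{1-r}e^{r/t}.\tag{1}$$

- Below a constant multiple of $K^\star(N)$, the minimizer discards every distinction finer than a level with $N$ effective classes. Above another constant multiple, the mean classifier recovers the next level without error (Theorem 5). The constants do not depend on the temperature or on the size of the taxonomy.
- On a binary taxonomy, the supervised loss falls linearly in $\ln K$ (Corollary 6). At low temperature each transition is sharp, with an explicit constant (Theorem 7).
- The order $K^\star(C)$ suffices for a constant accuracy under arbitrary augmentations of the classes, and it is optimal in the worst case (Theorem 8).
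- The decoupled loss of Yeh et al. [2022] needs only $\Theta(N)$ negatives, a saving that is exponential in $1/t$ (Theorem 9).

## 2 InfoNCE Loss over Unrestricted Encoders

Let $\mathbf f$ map an input space $\mathcal X$ to the unit sphere of $\mathbb R^h$. Let $\mathbf z,\mathbf z^+$ be the features of two independent augmentations of one input. Let $\mathbf z_1,\dots,\mathbf z_K$ be the features of augmentations of $K$ further independent inputs. The expected InfoNCE loss is

$$L_{\rm Info}(\mathbf f):=\mathbb E\ln\Big(1+\sum_{k=1}^K e^{(\mathbf z\cdot\mathbf z_k-\mathbf z\cdot\mathbf z^+)/t}\Big).\tag{2}$$

We minimize (2) over all such $\mathbf f$. Any dependence on $K$ therefore comes from the objective, and not from the architecture, the optimizer or the sample size.

## 3 Extension of the Latent Class Framework to Instance-level Features

### 3.1 Formulation

#### 3.1.1 Self-supervised step

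**Definition 1 (Data Generation Process).** An input is $\mathbf x=(c,\xi)$. The class $c$ is uniform on a set $\mathcal C$ of size $C$, and the instance signature $\xi$ is independent and uniform on $\{\pm1\}^m$. An augmentation does two independent things.

1. It replaces $c$ by a random class $u$, through a kernel that preserves the uniform distribution.
2. It flips each bit of $\xi$ independently with probability $(1-\sqrt r)/2$.

Corresponding bits in a positive pair thus have correlation $r$. The signature is a noisy version of the random bits that Chen, Luo and Li [2021] append to images. Step 1 models a crop that misses the object, or misses the detail that identifies its subclass.

**Definition 2 (Taxonomy).** Let $\mathcal C=[b_1]\times\dots\times[b_J]$ with all $b_j\ge2$. Level $j$ consists of the $C_j=b_1\cdots b_j$ prefixes of length $j$, and $C_0=1$. An augmentation draws a depth $D$, keeps the first $D$ digits of $c$, and redraws the others uniformly. Both views keep level $j$ with probability $q_j=\mathbb P(D\ge j)^2$. We assume $1=q_0>q_1>\dots>q_J>q_{J+1}=0$.

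Write $\Delta(u,u')$ for the length of the common prefix of $u$ and $u'$. The classes of a positive pair have the law

$$\mathbb P(u,u^+)=\frac{N_{\Delta(u,u^+)}}{C^2},\qquad N_j:=\sum_{i=0}^j(q_i-q_{i+1})\,C_i.\tag{3}$$

We call $N_j$ the *effective number of classes* at level $j$. It increases strictly with $j$, and $(q_j-q_{j+1})C_j\le N_j\le C_j$.

**Assumption 3.** For some $\delta>0$,

$$\delta\le r,\qquad r+\delta\le q_J,\qquad q_1\le1-\delta,\qquad m\ge\frac{2500}{\delta^4t^2},\qquad h\ge m+C-1.$$

On average, every level of the taxonomy survives augmentation better than the signature does. The encoder also has room for all of these features.

#### 3.1.2 Supervised step

The downstream task is to predict $c$ from $\mathbf f(c,\xi)$. Let $\mathrm{acc}(\mathbf f)$ be the best accuracy and $L_{\rm sup}(\mathbf f)$ the infimum of the cross-entropy, both over all classifiers. The *mean classifier* gives class $c$ the score $\mathbf z\cdot\boldsymbol\mu_c$, where $\boldsymbol\mu_c=\mathbb E_\xi\mathbf f(c,\xi)$. Its softmax output is $\pi(c\mid\mathbf z)\propto e^{\mathbf z\cdot\boldsymbol\mu_c/t}$.

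### 3.2 Limitations of Counting Classes

When $r=0$, the two views are independent given the class, as in the model of Arora et al. [2019]. Covering the classes is then unnecessary.

**Proposition 4 (One Negative Suffices without Instance-level Features).** Consider a taxonomy with $r=0$, $h\ge C$ and $N_J/N_0\le e^{1/t}$. For every $K\ge1$, every minimizer of (2) has accuracy $1$.

This is an instance of the known consistency of InfoNCE [van den Oord et al., 2018; Ma and Collins, 2018]. Appendix B.1 gives the short proof.

Instance discrimination differs because the two views share more than their class. In the bound of Nozawa and Sato [2021], this appears as the additive *gap term*

$$d(\mathbf f)=-\tfrac1t\,\mathbb E\big\|\mathbb E[\mathbf z\mid\mathbf x]-\mathbb E[\mathbf z\mid c]\big\|^2.$$

They found it nearly constant in $K$ and set it aside. We will see that $e^{-d(\mathbf f)}$ multiplies the number of negatives required.

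## 4 Proposed Resolution Law

### 4.1 Threshold for the Number of Negative Samples

Let $I_j=\mathbb I[\Delta\ge j]$ and $\phi_j=(b_jI_j-I_{j-1})/(b_j-1)$ for $j\ge1$. The kernel $\phi_j$ places siblings at level $j$ on a regular simplex, with different families in orthogonal subspaces.

**Theorem 5 (Resolution Law).** Under Assumption 3, for every $K\ge1$ the minimizer $\mathbf f_K$ of (2) is unique up to an orthogonal map. There is a depth $\ell=\ell(K)\in\{1,\dots,J\}$ such that

$$\mathbf f_K(c,\xi)\cdot\mathbf f_K(c',\xi')=\sum_{j=1}^{\ell}a_j\,\phi_j(c,c')+a_*\frac{\xi\cdot\xi'}m,\qquad a_1,\dots,a_\ell>0,\quad a_*\ge0.\tag{4}$$

Consequently $\mathrm{acc}(\mathbf f_K)=C_\ell/C$ and $L_{\rm sup}(\mathbf f_K)=\ln(C/C_\ell)$, and the mean classifier attains this accuracy.

Moreover, there is a constant $M$ depending only on $\delta$ such that, for all $1\le j<J$:

- **(a)** If $N_j\ge M$ and $K\le K^\star(N_j)/M$, then $\ell(K)\le j$.
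- **(b)** If $N_j\le e^{1/t}/M$ and $K\ge M K^\star(N_j)$, then $\ell(K)\ge j+1$.

Appendix B.2 contains the proof.

Part (a) is an exact loss of information: no downstream classifier can predict the remaining digits better than chance. For a fixed taxonomy, the ratio $K^\star(N_j)/C$ grows exponentially in $1/t$. The negatives may therefore cover every class many times over and still be too few.

The mechanism is as follows. The encoder divides its unit norm between classes and signatures. Signatures give similarity about $r$ to every positive pair. Class features give more on average, but they give nothing to pairs whose class was lost.

With few negatives, the intact pairs are already classified correctly and contribute little gradient. The damaged pairs then dominate, and they favor signatures. Separating $N$ classes takes a logit gap of about $\ln N$. The rest of the norm adds about $r(1/t-\ln N)$ to the positive logit. For the encoder (4), this addition is $ra_*/t=-d(\mathbf f_K)$. Intact pairs begin to matter again when $K$ reaches $Ne^{-d(\mathbf f_K)}\approx K^\star(N)$.

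### 4.2 Increasing $K$ Refines the Classes Level by Level

From now on, $\lesssim$, $\asymp$ and $O(1)$ hide constants that depend only on $\delta$.

**Corollary 6 (Supervised Loss is Linear in $\ln K$).** Under Assumption 3, let all $b_j=2$, and let $q_1,\dots,q_J$ be equally spaced with $q_1-q_J\ge\delta$. There is $M'=M'(\delta)$ such that, for $M'e^{r/t}\le K\le e^{1/t}$,

$$L_{\rm sup}(\mathbf f_K)=\max\Big\{0,\ \ln\frac CJ-\frac{\ln K-r/t}{1-r}\Big\}+O(1).$$

Appendix B.3 contains the proof.

We next locate each transition exactly. Fix $1\le j<J$. Put $n_i=1/C_i-1/C_{i+1}$ for $i<J$, and $y^\star=r(1+N_j/q_{j+1})$. For $\Lambda>0$ and $i<j$, let $y_i(\Lambda)\in(r,y^\star)$ be the root of

$$(y-r)(y+\Lambda)=\frac{N_i}{N_j}\,(y^\star-r)(y^\star+\Lambda).$$

Each $y_i(\Lambda)$ is strictly decreasing, because $(y+\Lambda)/(y^\star+\Lambda)$ increases with $\Lambda$. Hence the equation

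$$\sum_{i<j}n_i\,y_i(\Lambda)+y^\star/C_j=1\tag{5}$$

has at most one root $\Lambda_j>0$. Define $\kappa_j=\Lambda_j\prod_{i<j}\big(y_i(\Lambda_j)/y^\star\big)^{rn_i}$, and set $\kappa_j=0$ if there is no root.

**Theorem 7 (Sharp Threshold).** Fix the taxonomy and $r$. Under Assumption 3, let $t\to0$, $mt^2\to\infty$ and $Ke^{-r/t}\to\kappa\in(0,\infty)$. If $\kappa<\kappa_j$, then eventually $\ell(K)\le j$. If $\kappa>\kappa_j$, then eventually $\ell(K)\ge j+1$.

Appendix B.4 contains the proof.

### 4.3 The Same Scale Governs Arbitrary Augmentations of the Classes

The next result drops the taxonomy and covers approximate minimizers.

**Theorem 8 (Arbitrary Class Kernel).** In Definition 1, let the class kernel be arbitrary, and let $0<r<1$, $mt^2\ge1$ and $h\ge m+C$.

**(a)** Suppose that $\mathbb P(u,u^+)\ge\delta/C^2$ for all pairs of classes, and that $K\le e^{r/t}$. Then every $\mathbf f$ with $L_{\rm Info}(\mathbf f)\le2\min L_{\rm Info}$ satisfies

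$$\mathbb E\big[-\ln\pi(c\mid\mathbf f(c,\xi))\big]\ge\ln C-\frac6{\delta r}.$$

**(b)** Let $q=\mathbb P(u=u^+)$. Every $\mathbf f$ with $L_{\rm Info}(\mathbf f)\le\min L_{\rm Info}+\varepsilon$ satisfies

$$\mathbb E\,\pi(c\mid\mathbf f(c,\xi))\ge q-r-(1-r)\,t\ln C-\sqrt{\varepsilon'},$$

where

$$\varepsilon'=\varepsilon+\frac1{mt^2}+2\sqrt{\frac{K^\star(C)}K}+\Big(1+\frac2t\Big)\frac CK.$$

Appendix B.5 contains the proof.

Theorems 5 and 8 identify the worst-case number of negatives. Fix $r<q<1$ and a target accuracy $p\in(0,q-r)$. Let $t\ln C$ be small and $mt^2$ large in terms of $r,q,p$. Then $(1+2/t)C/K^\star(C)$ is bounded. By Theorem 8(b), a constant multiple of $K^\star(C)$ gives accuracy $p$ for every kernel with $\mathbb P(u=u^+)\ge q$.

Conversely, take two levels with a fixed $b_2>1/p$, $q_2=q$ and $q_1=(1+q)/2$. Here $N_1$ is of order $C$. For large $C$, Theorem 5(a) shows that accuracy $p$ requires a constant multiple of $K^\star(C)$.

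### 4.4 Relation to Decoupled Contrastive Learning

The decoupled loss [Yeh et al., 2022] omits the term $1$ inside the logarithm in (2).

**Theorem 9 (Decoupling Removes the Exponential Factor).** Under Assumption 3, for $K\ge2$ the minimizer of the decoupled loss is unique up to an orthogonal map and has the form (4). For $1\le j<J$, its depth satisfies:

- **(a)** If $K\le N_j$, then $\ell\le j$.
- **(b)** If $N_j\le e^{1/t}/M$ and $K\ge MN_j$, then $\ell\ge j+1$.

Appendix B.2 proves this together with Theorem 5. Counting classes thus gives the right order for the decoupled loss. InfoNCE needs more negatives by a factor of order $(e^{1/t}/N_j)^r$.

## 5 Numerical Example

Take $20$ superclasses with $5$ classes each, which is the shape of CIFAR-100. Let $r=0.5$, $q_1=0.8$ and $q_2=0.6$. Then $N_0=0.2$, $N_1=4.2$ and $y^\star=4$. Equation (5) gives $y_0=16/19$ and $\Lambda_1=41/19$, so

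$$\kappa_1=\tfrac{41}{19}\big(\tfrac4{19}\big)^{19/40}\approx1.03.$$

In the limit of Theorem 7, the accuracy jumps from $20\%$ to $100\%$ at $K\sim\kappa_1e^{r/t}$. The table evaluates this asymptotic formula; it does not report training runs.

| $t$ | 0.1 | 0.07 | 0.05 |
|---|---|---|---|
| Threshold $\kappa_1e^{r/t}$ | 153 | 1 300 | 22 700 |
| Expected draws to cover all classes | 519 | 519 | 519 |

## 6 Related Work

### 6.1 Theory of Negative Samples

Arora et al. [2019], Nozawa and Sato [2021], Ash et al. [2022] and Bao et al. [2022] compare the contrastive and supervised losses of a given encoder. Ash et al. also give two encoders whose order changes with $K$. The closest work on exact minimizers is Awasthi et al. [2022]. We use their observation that the loss is convex in the Gram matrix, together with a classical symmetry reduction [Delsarte, 1973].

Wang and Isola [2020] study the limit $K\to\infty$. Whiteley [2026] bounds the distance to that limit by $O(e^{4/t}/K)$, and Li et al. [2026] give generalization bounds that improve with $K$. To our knowledge, no earlier publication determines a threshold far above the number of classes at which the unrestricted minimizer begins to retain them.

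### 6.2 Feature Suppression

Chen, Luo and Li [2021] observed that shared random bits suppress class features. Robinson et al. [2021] showed that, with infinitely many negatives, some minimizers suppress a feature and others keep it. Xue et al. [2023] trace suppression to limited dimension, imperfect augmentation and simplicity bias. In Theorem 5 the dimension is ample, the minimizer is unique, and changing $K$ alone switches the suppression off.

### 6.3 Small-batch Objectives

Zhu et al. [2020], J. Chen et al. [2021] and Yeh et al. [2022] noted that an easy instance task weakens the gradient of InfoNCE, and modified the loss accordingly. The weight $w$ in our proofs is the coupling factor of Yeh et al. Theorems 5 and 9 show that this factor also changes which classes the optimum retains.

## 7 Conclusion

We showed that the InfoNCE objective can require exponentially more negative samples than classes. The required number $N^{1-r}e^{r/t}$ is a weighted geometric mean of the effective number of classes and $e^{1/t}$. Its weight is the correlation of the instance-level features across views.

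**Limitations.** Our classes are balanced, the signature is independent of the class, and the embedding dimension is large. Unlike Nozawa and Sato [2021], we let augmentation lose class information, and the mechanism relies on this. The law concerns low temperatures with $N\ll e^{1/t}$, so it does not explain their measurements at $t=0.5$. The constant $M$ is large and not optimized. We do not analyze training dynamics.

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
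- J. Chen et al. Simpler, faster, stronger: Breaking the log-K curse on contrastive learners with FlatNCE. arXiv:2107.01152, 2021.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- T. Chen, C. Luo, L. Li. Intriguing properties of contrastive losses. NeurIPS, 2021.
- P. Delsarte. An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl. 10, 1973.
- K. He, H. Fan, Y. Wu, S. Xie, R. Girshick. Momentum contrast for unsupervised visual representation learning. CVPR, 2020.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models. EMNLP, 2018.
- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS, 2021.
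- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- J. Robinson et al. Can contrastive learning avoid shortcut solutions? NeurIPS, 2021.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? ICML, 2023.
- C.-H. Yeh et al. Decoupled contrastive learning. ECCV, 2022.
- B. Zhu et al. EqCo: Equivalent rules for self-supervised contrastive learning. arXiv:2010.01929, 2020.

## Appendix A. Notations

Put $\beta=1/t$ and $\sigma=\beta/\sqrt m$. For a kernel $\psi$ on $\mathcal X\times\mathcal X$, write $\psi_+$ for its value on the anchor and the positive, and $\psi_k$ for its value on the anchor and the $k$-th negative. A *Gram kernel* is a positive semidefinite kernel with unit diagonal. Let

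$$L(G)=\mathbb E\ln\Big(\alpha+\sum_ke^{\beta(G_k-G_+)}\Big),$$

where $\alpha=1$ for InfoNCE, and $\alpha=0$ with $K\ge2$ for the decoupled loss. This function is convex in $G$.

Let $O=\xi\cdot\xi'/m$. The variables $O_+-r,O_1,\dots,O_K$ are independent and centered. By Hoeffding's lemma, each such variable $V$ satisfies

$$1\le\mathbb Ee^{\theta\lambda V}\le e^{\theta^2\sigma^2/2}\qquad(\theta\in\mathbb R,\ 0\le\lambda\le\beta).\tag{6}$$

In a taxonomy, $\Delta_+,\Delta_1,\dots,\Delta_K$ are independent of each other and of all signatures. Their laws are $\mathbb P(\Delta_k=i)=n_i$, with $n_J=1/C$, and $\mathbb P(\Delta_+=i)=p_i:=n_iN_i$. We regard $I_j$ and $\phi_j$ also as functions of $\Delta$, and set $\phi_0=1$. A redrawn digit gives $\phi_j$ mean zero, so

$$\sum_in_i\phi_j(i)=0,\qquad\sum_ip_i\phi_j(i)=q_j\qquad(j\ge1).\tag{7}$$

The matrix $(C_j/C)I_j$ on $\mathcal C$ is the orthogonal projection onto functions of the first $j$ digits. Hence $\phi_0,\dots,\phi_J$ are positive multiples of mutually orthogonal projections, and $\phi_j$ has rank $C_j-C_{j-1}$ for $j\ge1$.

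## Appendix B. Proofs

### B.1 Uniqueness and Proof of Proposition 4

In a taxonomy with $r<1$, at most one Gram kernel minimizes $L$. Indeed, every tuple of views has positive probability, and log-sum-exp is strictly convex except along constant shifts. So the difference of two minimizers has constant rows. Its diagonal is zero, so it vanishes.

For Proposition 4, consider

$$G=1+t\ln\frac{N_\Delta}{N_J}=\Big(1-t\ln\frac{N_J}{N_0}\Big)I_0+\sum_{j\ge1}t\ln\frac{N_j}{N_{j-1}}\,I_j.$$

The coefficients are nonnegative, so $G$ is a Gram kernel of rank at most $C$. When $r=0$, the likelihood ratio of a positive to a negative is $N_\Delta$, by (3). After the $K+1$ candidates are shuffled, the softmax of $\beta G$ is therefore the posterior of the position of the positive. So $G$ minimizes the cross-entropy (2). Since $G$ is strictly increasing in $\Delta$, the mean classifier makes no error. ∎

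### B.2 Proof of Theorems 5 and 9

Assumption 3 implies $\delta\le1/3$, $1-r\ge2\delta$, $\sigma\le\delta^2/50$, $N_0\ge\delta$ and $p_0\ge\delta/2$.

**Step 1. A restricted problem.** Let $G=\sum_{j\ge1}a_j\phi_j+a_*O$ minimize $L$ over the convex hull of $\phi_1,\dots,\phi_J,O$. Define

$$w_k=\frac{e^{\beta G_k}}{\alpha e^{\beta G_+}+\sum_le^{\beta G_l}},\qquad w=\sum_kw_k,\qquad W=\mathbb Ew,$$

and define the *gain* of a kernel $\psi$ by

$$g(\psi)=\frac1W\,\mathbb E\sum_kw_k(\psi_+-\psi_k).$$

The derivative of $L$ at $G$ in the direction $\psi$ is $-\beta Wg(\psi)$. Put $\nu=g(G)\le2$. Optimality gives

$$g(\phi_j)\le\nu,\quad g(O)\le\nu,\quad\text{with equality wherever the coefficient is positive.}\tag{8}$$

Introduce the class scores $s_i=s(i)=\beta\sum_ja_j(\phi_j(i)-\phi_j(0))$, so that $s_0=0$. Also put

$$\bar s=\sum_in_is_i,\quad\lambda=\beta a_*,\quad A=\alpha e^{r\lambda},\quad X_+=e^{\lambda(O_+-r)},\quad X_k=e^{\lambda O_k}.$$

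Then

$$w_k=\frac{e^{s(\Delta_k)}X_k}{Ae^{s(\Delta_+)}X_++S},\qquad S=\sum_le^{s(\Delta_l)}X_l.$$

By (7) and $\phi_j(J)=1$, the norm constraint reads

$$\lambda=\beta-s_J+\bar s.\tag{9}$$

**Step 2. Fluctuations of the signature.** Define $w_k^\circ,w^\circ,W^\circ,g^\circ$ by replacing every $X$ with $1$ in the weights. Then $w_k=w_k^\circ X_k/\bar X$, where $\bar X=(1-w^\circ)X_++\sum_lw_l^\circ X_l$.

Condition on the $\Delta$'s, so that $\bar X$ is a fixed convex combination. By (6), each $X$ satisfies $\|X-1\|_2^2\le e^{2\sigma^2}-1$. By convexity, $\mathbb E\bar X^{-2}\le e^{2\sigma^2}$. The Cauchy–Schwarz inequality gives

$$\mathbb E|X_k/\bar X-1|\le2e^{\sigma^2}\sqrt{e^{2\sigma^2}-1}\le3\sigma.$$

Hence $\sum_k\mathbb E|w_k-w_k^\circ|\le3\sigma W^\circ$. For $|\psi|\le1$, it follows that $|Wg(\psi)-W^\circ g^\circ(\psi)|\le6\sigma W^\circ$ and $|W-W^\circ|\le3\sigma W^\circ$. Since $|g^\circ(\psi)|\le2$,

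$$|g(\psi)-g^\circ(\psi)|\le\frac{12\sigma}{1-3\sigma}\le\frac{\delta^2}4=:\eta.\tag{10}$$

As $g^\circ(O)=r$, we obtain $|g(O)-r|\le\eta$ and $\nu\ge r-\eta\ge\delta/2$.

**Step 3. Levels enter in order.** Let $Y=Ae^{s(\Delta_+)}X_++\sum_{k\ge2}e^{s(\Delta_k)}X_k$. For real $x$, define

$$\omega(x)=\frac1W\,\mathbb E\frac S{Ae^xX_++S},\qquad v(x)=\frac KW\,\mathbb E\frac{e^xX_1}{e^xX_1+Y}.$$

The function $\omega$ is positive and nonincreasing, and $v$ is nondecreasing. They satisfy

$$\sum_ip_i\,\omega(s_i)=\sum_in_i\,v(s_i)=1.\tag{11}$$

For a function $\psi$ of $\Delta$,

$$g(\psi)=\sum_in_iR_i\psi(i),\qquad R_i:=N_i\,\omega(s_i)-v(s_i).$$

Since $g(I_{j-1})-g(I_j)=(b_j-1)R_{j-1}/C_j$, we have

$$g(\phi_j)=g(I_j)-\frac{R_{j-1}}{C_j}=g(I_{j-1})-\frac{R_{j-1}}{C_{j-1}}.$$

Together with $g(I_0)=0$, this gives

$$g(\phi_1)=-R_0,\qquad g(\phi_j)-g(\phi_{j+1})=\frac{R_j-R_{j-1}}{C_j}\quad(1\le j<J).\tag{12}$$

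The coefficients are recovered from the scores by

$$\frac{b_j}{b_j-1}\,\beta a_j=\mathbb E[s(\Delta_1)\mid\Delta_1\ge j]-s_{j-1}.\tag{13}$$

Some $a_j$ is positive. Otherwise $G=O$, and (7) gives $g(\phi_1)=q_1>r+\eta\ge\nu$, contrary to (8). Let $\ell$ be the largest index with $a_\ell>0$. Then $s_{\ell-1}<s_\ell=\dots=s_J$.

We now induct downward. Suppose that $1\le j<\ell$, $a_{j+1}>0$ and $s_j<\dots<s_\ell$. By (8) and (12), $R_j\le R_{j-1}$. Since $N_j>N_{j-1}$, the monotonicity of $\omega$ and $v$ forces $s_j>s_{j-1}$. Then (13) gives $a_j>0$. Therefore

$$a_1,\dots,a_\ell>0,\qquad0=s_0<s_1<\dots<s_\ell=\dots=s_J.$$

Now (8) and (12) give $R_i=-\nu$ for $i<\ell$. Thus

$$v(s_i)=N_i\,\omega(s_i)+\nu\quad(i<\ell),\qquad g(I_j)=\nu\Big(1-\frac1{C_j}\Big)\ge\frac\delta4\quad(1\le j\le\ell).\tag{14}$$

We have $\omega(s_\ell)\ge g(I_\ell)\ge\delta/4$, and $\omega(s_\ell)\le1$ by (11).

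If $\ell<J$, then (8) and (12) give $R_\ell\ge-\nu$. Also, $\phi_{\ell+1}$ is supported where the score equals $s_\ell$. By (7) and (8), we conclude that

$$v(s_\ell)\le N_\ell+2,\qquad q_{\ell+1}\,\omega(s_\ell)=g(\phi_{\ell+1})\le\nu\qquad(\ell<J).\tag{15}$$

Likewise $g(\phi_j)=q_j\omega(s_\ell)$ for all $j>\ell$. So $g(\phi_j)$ is nonincreasing in $j\ge1$.

**Step 4. The restricted minimizer is global.** For $B\subseteq[m]$, let $\chi_B=\prod_{i\in B}\xi_i\xi_i'$. We claim that $g(\phi_j\chi_B)\le\nu$ for all $j\ge0$ and all $B$.

- If $B=\emptyset$, this follows from (8) and $g(\phi_0)=0$.
- If $j=0$ and $|B|=1$, then $g(\chi_B)=g(O)$ by symmetry.
- In the remaining cases, $g^\circ(\phi_j\chi_B)=r^{|B|}\,\mathbb E[w^\circ\phi_j(\Delta_+)]/W^\circ$. For $j=0$ this is at most $r^2$. For $j\ge1$ it is at most $r(1-p_0)$, because $\phi_j\le I_1$ and $w^\circ$ is largest when $\Delta_+=0$. Both bounds are at most $r-2\eta$. By (10), $g(\phi_j\chi_B)\le r-\eta\le\nu$.

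Let $G'$ be any Gram kernel. Average it over the automorphisms of the tree and the sign changes of $\xi$. These maps preserve $G$ and the law of the data, so $g(G')$ does not change.

The average depends only on $\Delta$ and the products $\xi_i\xi_i'$. It is therefore a linear combination of the kernels $\phi_j\chi_B$. These kernels have unit diagonal and are positive multiples of mutually orthogonal projections. Hence the combination is convex, and $g(G')\le\nu=g(G)$. Convexity of $L$ yields $L(G')\ge L(G)$.

The rank of $G$ is at most $m+C-1\le h$, so an encoder realizes it. With Appendix B.1, this proves (4) and uniqueness up to an orthogonal map.

By (4), the encoder is a function of $\xi$ and the first $\ell$ digits. The other digits are uniform and independent of these, so $\mathrm{acc}\le C_\ell/C$ and $L_{\rm sup}\ge\ln(C/C_\ell)$. The mean classifier's score is maximal exactly on the classes with $\Delta\ge\ell$. It therefore attains the first bound, and its large multiples approach the second.

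**Step 5. Estimates for finite $K$.** Put $H=A+K$. Since all $s_i\ge0$, we have $1/S\le K^{-2}\sum_kX_k^{-1}$. Jensen's inequality and (6) give

$$W\omega(x)\ge\frac1{1+2Ae^x/K},\qquad W\ge p_0W\omega(0)\ge\frac{\delta K}{4H}.\tag{16}$$

Let $U=X_1/(X_1+Y)$, so that $v(x)=\frac KW\mathbb E\frac{e^xU}{1-U+e^xU}$. For $x\ge0$, the Cauchy–Schwarz inequality gives

$$e^xv(0)\ \ge\ v(x)\ \ge\ \frac KW\,e^x\,\mathbb E\frac U{1+e^xU}\ \ge\ \frac{e^xv(0)}{1+e^x\,\mathbb EU^2/\mathbb EU}.$$

By (11) and (14), $\delta/2\le v(0)\le2$. Hence $\mathbb EU=Wv(0)/K\ge\delta^2/(8H)$.

Moreover $U\le X_1/(H\hat X)$, where $\hat X=(AX_++\sum_kX_k)/H$ is a convex combination. By convexity and (6), $\mathbb EU^2\le e^{4\sigma^2}/H^2\le2/H^2$. Therefore

$$\min\{e^x,H\}\lesssim v(x)\le2e^x\quad(x\ge0),\qquad\sum_in_i\min\{e^{s_i},H\}\lesssim1,\tag{17}$$

where the last bound uses (11).

**Step 6. Many negatives suffice.** Assume the hypotheses of part (b) of either theorem, and suppose that $\ell\le j$. In both cases $H\ge K\ge MN_j$, because $K^\star(N)\ge N$ for $N\le e^\beta$.

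By (15), (17) and $N_j\ge\delta$, we have $\min\{e^{s_\ell},H\}\le M_1N_j$ for some $M_1=M_1(\delta)$. Choose $M>M_1$. Then

$$e^{s_\ell}\le M_1N_j<\min\{H,e^\beta\}.$$

By (9), $\lambda>0$, so $\nu=g(O)\le r+\eta$. Now (15) gives

$$\omega(s_\ell)\le\frac{r+\eta}{r+\delta}\le1-\frac\delta2.\tag{18}$$

If $\alpha=0$, then $\omega\equiv1$, a contradiction.

If $\alpha=1$, then (17) and Jensen's inequality give $e^{\bar s}\le\sum_in_ie^{s_i}\lesssim1$. By (9),

$$Ae^{s_\ell}=e^{r\beta+(1-r)s_\ell+r\bar s}\lesssim K^\star(N_j)\le K/M.$$

Since $W\le1$, the first bound in (16) contradicts (18) for large $M$. This proves both parts (b).

**Step 7. Many negatives are necessary.** Suppose that $\ell\ge j+1$. If $\alpha=0$, then $W=1$ and $\omega\equiv1$. So (14) gives $K\ge v(s_j)=N_j+\nu>N_j$, which proves Theorem 9(a).

Let $\alpha=1$, so that $A\ge1$. By (14) and (17),

$$2e^{s_\ell}\ge v(s_j)\ge N_j\,\omega(s_\ell)\ge\delta N_j/4.\tag{19}$$

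Put $Z_i=\sum_{l<i}n_le^{s_l}$. For $1\le i\le\ell$,

$$Wg(I_i)\le\mathbb E\sum_kw_k\,\mathbb I[\Delta_+\ge i>\Delta_k]\le\frac{KZ_i\,\mathbb EX_1\,\mathbb EX_+^{-1}}{Ae^{s_i}}\le\frac{2KZ_i}{Ae^{s_i}}.$$

With (14) and (16), this gives

$$Ae^{s_i}\le32\,\delta^{-2}HZ_i.\tag{20}$$

We claim that $Z_\ell\lesssim1$. If $e^{s_i}\le H$ for all $i<\ell$, this follows from (17). Otherwise, let $i_0\ge1$ be the first index with $e^{s_{i_0}}>H$. Then (17) gives both $Z_{i_0}\lesssim1$ and $H/C_{i_0}\lesssim1$. For $i_0\le i<\ell$, use (20), $A\ge1$ and $n_i\le1/C_i$ to obtain

$$Z_{i+1}\le Z_i\big(1+32\,\delta^{-2}H/C_i\big).$$

Since $\sum_{i\ge i_0}H/C_i\le2H/C_{i_0}\lesssim1$, the claim follows.

By (20) with $i=\ell$, we have $Ae^{s_\ell}\le M_2(A+K)$ for some $M_2=M_2(\delta)$. If $N_j\ge16M_2/\delta$, then (19) gives $e^{s_\ell}\ge2M_2$. Using (9), $\bar s\ge0$ and (19), we conclude that

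$$2M_2K\ge Ae^{s_\ell}\ge e^{r\beta+(1-r)s_\ell}\ge\frac\delta8K^\star(N_j).$$

Taking $M>16M_2/\delta$ proves Theorem 5(a). ∎

### B.3 Proof of Corollary 6

Let $N=(Ke^{-r\beta})^{1/(1-r)}$. Then $K=K^\star(N)$ and $M'\le N\le e^\beta$. By (3), $N_j\asymp1+2^j/J$ for $0\le j<J$.

Theorem 5(a) with $j=\ell-1$ gives $N_{\ell-1}\lesssim N$; for $\ell=1$ this is trivial. Hence $2^\ell\lesssim JN$.

If $\ell<J$, Theorem 5(b) with $j=\ell$ shows that $N_\ell>e^\beta/M$ or $K<MK^\star(N_\ell)$. Either way $N\lesssim N_\ell$. For large $M'$, this gives $2^\ell\gtrsim JN$.

Thus $2^\ell\asymp\min\{C,JN\}$. Substituting into $L_{\rm sup}=\ln(C/2^\ell)$ proves the claim. ∎

### B.4 Proof of Theorem 7

**Step 1. The limit problem.** By (11), $v(s_J)\le C$. Since $H\to\infty$, (17) shows that the scores stay bounded. By (9), eventually $\lambda>0$. Then (10) and $\sigma\to0$ give $\nu=g(O)\to r$.

Pass to a subsequence along which the scores converge, and use the same symbols for the limits. Put

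$$Z=\sum_in_ie^{s_i},\qquad y_i=e^{s_i}/Z,\qquad\Lambda=\kappa\,e^{r(s_J-\bar s)}.$$

By (9), $A/K\to1/\Lambda$. Also $S/K\to Z$ and $X_+,X_1\to1$ in probability. The variables $KX_1/\sum_kX_k$ are bounded in $L^2$ by (6), so the expectations defining $\omega$ and $v$ converge. In the limit,

$$W=\sum_i\frac{p_i\Lambda}{\Lambda+y_i},\qquad\omega(s_i)=\frac\Lambda{W(\Lambda+y_i)},\qquad v(s_i)=y_i.$$

Regard these quantities as functions of $\theta=(\beta a_1,\dots,\beta a_J)\in[0,\infty)^J$. The map $\theta\mapsto s$ is linear and injective by (13), and $s_J-\bar s=\sum_l\theta_l$. Define

$$\Psi_\kappa(\theta)=\sum_ip_i\ln(1+\Lambda/y_i).$$

Differentiation gives $\partial\Psi_\kappa/\partial\theta_l=W(r-g(\phi_l))$. So the limit of (8) is the optimality condition for $\Psi_\kappa$.

This function is strictly convex, since $\ln Z$ is strictly convex when $s_0=0$. It is coercive locally uniformly in $\kappa$, since $y_0\le2$. Its minimizer is therefore unique and continuous in $\kappa$, and the whole sequence converges to it.

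**Step 2. There is only one transition.** Consider the open sets

$$\mathcal U=\{\kappa:s_J>s_j\},\qquad\mathcal V=\{\kappa:g(\phi_{j+1})<r\}.$$

If $\kappa\in\mathcal U$, then eventually $\ell>j$. If $\kappa\in\mathcal V$, then eventually $a_{j+1}=0$, so $\ell\le j$. In particular, the two sets are disjoint.

Let $\kappa\notin\mathcal V$. The gains are nonincreasing in the level, so $g(\phi_1)=\dots=g(\phi_{j+1})=r$. By (12), $y_i-r=N_i\omega(s_i)$ for $i\le j$. Hence $(y_i-r)(y_i+\Lambda)/N_i$ is the same for all $i\le j$.

The monotonicity of the scores and (7) give $r=g(\phi_{j+1})\le q_{j+1}\omega(s_j)$. Therefore

$$y_j\ge y^\star,\qquad y_i\ge y_i(\Lambda)\quad(i<j),\qquad\sum_{i<j}n_iy_i+y_j/C_j\le1.\tag{21}$$

If also $\kappa\notin\mathcal U$, all of these are equalities. Then $\Lambda$ solves (5), and $\kappa=\Lambda e^{-r(s_J-\bar s)}=\kappa_j$. So $\mathcal U\cup\mathcal V$ contains every positive $\kappa\ne\kappa_j$.

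If $\kappa\notin\mathcal U$, then $r\ge g(\phi_{j+1})=q_{j+1}\omega(s_j)\ge q_{j+1}\kappa/(\kappa+C)$. Since $q_{j+1}>r$, all large $\kappa$ lie in $\mathcal U$.

If $\kappa_j>0$ and $\kappa\notin\mathcal V$, then (21) gives $\Lambda\ge\Lambda_j$. Hence $\kappa\ge\Lambda(y_0/y_J)^r\ge\Lambda_j(r/C)^r$. So all small $\kappa$ lie in $\mathcal V$ when $\kappa_j>0$.

By connectedness, $(\kappa_j,\infty)\subseteq\mathcal U$ and $(0,\kappa_j)\subseteq\mathcal V$. ∎

### B.5 Proof of Theorem 8

Let $\tau_u=(1-\|\boldsymbol\mu_u\|^2)^{1/2}$. Expand $\mathbf f(u,\cdot)$ in the characters of $\{\pm1\}^m$. A character of degree $k$ has correlation $r^k$ across a positive pair. The Cauchy–Schwarz inequality then gives

$$\mathbb E[\mathbf z\cdot\mathbf z^+\mid u,u^+]\le\boldsymbol\mu_u\cdot\boldsymbol\mu_{u^+}+r\tau_u\tau_{u^+}.\tag{22}$$

**Part (a).** Put $\kappa=Ke^{-r\beta}\le1$ and $a=\mathbb E\|\boldsymbol\mu_u\|^2$. By Jensen's inequality and (6), the encoder $\xi/\sqrt m$ has loss at most $\ln(1+e^{\sigma^2}\kappa)\le e\kappa$.

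The law of $(u,u^+)$ contains the product law with weight $\delta$. Under the product law, (22) gives $\mathbb E[\mathbf z\cdot\mathbf z_k-\mathbf z\cdot\mathbf z^+]\ge-r(1-a)$. The integrand of (2) is nonnegative and convex in these differences. Hence

$$2e\kappa\ge L_{\rm Info}(\mathbf f)\ge\delta\ln(1+\kappa e^{r\beta a})\ge\delta\kappa\,r\beta a,$$

where the last step uses concavity in $\kappa\in[0,1]$. So $\beta a\le6/(\delta r)$. By Jensen's inequality, the cross-entropy of $\pi$ is at least $\ln C+\beta\|\mathbb E\boldsymbol\mu_u\|^2-\beta a$, which proves (a).

**Part (b).** For a family $F=(F_u)$ of vectors of norm at most $1$, in any dimension, define

$$\tau_u^F=\sqrt{1-\|F_u\|^2},\qquad Z_F(\mathbf z)=\frac1C\sum_ce^{\beta\mathbf z\cdot F_c},$$

$$\Phi_F=\beta F_u\cdot F_{u^+}+r\beta\,\tau_u^F\tau_{u^+}^F-\ln Z_F(F_u).$$

Let $\Phi^\star=\sup_F\mathbb E\Phi_F$ and $K^\star=K^\star(C)$.

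*Step 1. A bound for all $F$.* We have $\tau_u^F\tau_{u^+}^F\le1-F_u\cdot F_{u^+}$ and $e^{\beta F_u\cdot F_{u^+}}\le CZ_F(F_u)$. Hence

$$\Phi_F\le\ln K^\star-r\ln Z_F(F_u).$$

Since $\mathbb E\ln Z_F(F_u)\ge\beta\|\mathbb EF_u\|^2\ge0$, this gives $\Phi^\star\le\ln K^\star$.

Let $B=\{u:Z_F(F_u)<\zeta\}$. The average of $F_u\cdot F_c$ over $B\times B$ is nonnegative, so Jensen's inequality gives

$$\zeta\,\mathbb P(B)\ge C^{-2}\sum_{u,c\in B}e^{\beta F_u\cdot F_c}\ge\mathbb P(B)^2.$$

Thus $\mathbb P(Z_F(F_u)<\zeta)\le\zeta$ for every $\zeta>0$, and so $\mathbb EZ_F(F_u)^{-r/2}\le2$. Using $\ln(1+x)\le\sqrt x$, we obtain

$$\mathbb E\ln(1+e^{\Phi_F}/K)\le2\sqrt{K^\star/K}.$$

*Step 2. Upper bound on the minimum.* The encoder $(F_u,\tau_u^F\xi/\sqrt m)$ fits in dimension $C+m$. Condition on $(u,u^+)$ and apply Jensen's inequality and (6). Its loss is then at most $\mathbb E\ln(1+e^{\sigma^2}Ke^{-\Phi_F})$. By Step 1,

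$$\min L_{\rm Info}\le\ln K-\Phi^\star+\sigma^2+2\sqrt{K^\star/K}.\tag{23}$$

*Step 3. Lower bound for $\mathbf f$.* Drop the term $1$ in (2), and apply Jensen's inequality to the signatures of the negatives. This gives

$$L_{\rm Info}(\mathbf f)\ge\ln K+\mathbb E\ln Z_{\boldsymbol\mu}(\mathbf z)+\mathbb E\ln Q-\beta\,\mathbb E[\mathbf z\cdot\mathbf z^+],\qquad Q=\frac1K\sum_k\frac{e^{\beta\mathbf z\cdot\boldsymbol\mu_{u_k}}}{Z_{\boldsymbol\mu}(\mathbf z)}.$$

Given $\mathbf z$, the variable $Q$ has mean $1$ and variance at most $C/K$, and $Q\ge e^{-2\beta}$. For $x\ge e^{-2\beta}$,

$$x-1-\ln x=(x-1)^2\int_0^1\frac{y\,dy}{1+y(x-1)}\le(1+2\beta)(x-1)^2.$$

So $\mathbb E\ln Q\ge-(1+2\beta)C/K$. Since $\mathbb E[\mathbf z\mid u]=\boldsymbol\mu_u$, we also have

$$D_1:=\mathbb E\ln\frac{Z_{\boldsymbol\mu}(\mathbf z)}{Z_{\boldsymbol\mu}(\boldsymbol\mu_u)}=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid\boldsymbol\mu_u)\,\|\,\pi(\cdot\mid\mathbf z)\big)\ge0.$$

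Let $D_2=\Phi^\star-\mathbb E\Phi_{\boldsymbol\mu}\ge0$. Combining these bounds with (22) and (23) gives $D_1+D_2\le\varepsilon'$.

*Step 4. Adding class indicators.* For $\theta>0$, let $\gamma=1/(1+\theta t)$. Take $F_u=(\sqrt\gamma\,\boldsymbol\mu_u,\sqrt{\gamma\theta t}\,\mathbf e_u)$, where the $\mathbf e_u$ are orthonormal. Then $\tau_u^F=\sqrt\gamma\,\tau_u$. Concavity of $x^\gamma$ and Hoeffding's lemma give

$$\ln Z_F(F_u)\le\gamma\big[\ln Z_{\boldsymbol\mu}(\boldsymbol\mu_u)+\theta\,\pi(u\mid\boldsymbol\mu_u)+\theta^2/8\big].$$

With $\bar\pi=\mathbb E\,\pi(u\mid\boldsymbol\mu_u)$, it follows that

$$(1+\theta t)\,\Phi^\star\ge\mathbb E\Phi_{\boldsymbol\mu}+\theta(q-\bar\pi)-\theta^2/8.$$

Optimizing over $\theta$ yields $\bar\pi\ge q-t\ln K^\star-\sqrt{D_2/2}$. Pinsker's inequality gives $\mathbb E\,\pi(u\mid\mathbf z)\ge\bar\pi-\sqrt{D_1/2}$.

Finally, $\sqrt{D_1/2}+\sqrt{D_2/2}\le\sqrt{\varepsilon'}$ and $t\ln K^\star=r+(1-r)t\ln C$. A view has the same law as an input, so (b) follows. ∎
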